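# How Many Responses Are Enough? The Error Floor of Cross-Device Federated Minimax Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-device federated algorithms handle slow devices by inviting $n$ clients and proceeding with the first $n-r$ responses. The CDMA algorithm of Xie et al. applies this mechanism to minimax problems, and its analysis assumes that the responders are a fair sample of the population. We remove this assumption and determine the best accuracy that any algorithm can reach when the response order is arbitrary. Averaging has an error floor of order $\sqrt{r/n}$, the order familiar from adversarial dropout and robust estimation. We show that the optimal floor has order $r/n$. For nonconvex-PŁ problems, the optimal error after $T$ rounds is of order
$$\bar\sigma\, r\big/\sqrt{n\min\{n,\;r+\log T\}},$$
apart from a polynomially decaying optimization term, where $\bar\sigma$ combines the gradient dissimilarity and the condition number. For large cohorts we find the floor exactly at every ratio $r/n\le1/2$. For small ratios it is asymptotic to $(\pi/\sqrt6)\,\bar\sigma r/n$.

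## 1 Introduction

Minimax problems underlie AUC maximization, adversarial training and generative adversarial networks. In cross-device federated learning, their data are spread over a very large population of unreliable devices, and the server cannot wait for every client it contacts. Xie et al. (2023) address this with CDMA, which is built on the Start-Immediately-With-Enough-Responses (SIWER) mechanism: the server invites $n$ clients and continues once $S=n-r$ of them have answered.

The guarantees of CDMA assume that each responder follows the client distribution. This fails when speed is related to data, for example when the users of older phones form a distinct group. We therefore ask: *what can be learned through SIWER if nothing is assumed about who responds first?*

Existing theory suggests an answer. Under a variance bound, an adversary who removes a fraction $\rho=r/n$ of a sample can shift its mean by order $\sqrt\rho$ without detection. However, SIWER enforces its quota in *every* round, including the rare rounds with an unusual cohort. Consider a minority of mass $p$. Whatever the response order, the probability that all $S$ responders belong to it lies between $p^n$ and $\binom nr p^{n-r}$. This determines $p$ up to the factor $(e/(\rho p))^{\rho}$, even if the minority is invisible in a typical round.

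In this paper, we determine how much this information is worth. Our contributions are the following.

1. We design Pooled Gradient Descent Ascent (PGDA), which replaces the average by *tilted quantiles* that give extra weight to unusual rounds. It works coordinatewise, needs no knowledge of the variances, and has dimension-free guarantees.
2. We prove that the optimal selection error after $T$ rounds scales as $r/\sqrt{n\min\{n,r+\log T\}}$. The floor thus has order $\rho$, while every version of CDMA has error at least of order $\sqrt\rho$. The lower bound allows unlimited local computation.
3. We compute the optimal error exactly in two limits. It is $\bar\sigma\sqrt{\rho/(1-\rho)}$ if $n\to\infty$ before $T\to\infty$. In the opposite order it is $\bar\sigma\beta(\rho)$ for an explicit function $\beta(\rho)\sim\pi\rho/\sqrt6$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letter $C$ denotes a universal constant that may change between lines. Logarithms are natural.

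## 2 Related Works

**Federated minimax algorithms.** Since CDMA, rates for federated nonconvex-PŁ problems have been refined by Sharma et al. (2023) and Shen et al. (2024), among others. These analyses use full participation or unbiased client sampling. Our outer iteration is the two-timescale gradient descent ascent of Lin, Jin and Jordan (2020).

**Biased participation.** Inviting extra clients and discarding the slowest is standard practice (Bonawitz et al. 2019). Gu et al. (2021) and Wang and Ji (2023) correct uneven participation by tracking clients that return repeatedly.

The closest model to ours is that of Su et al. (2023), where an adversary silences at most a fraction $\rho$ of each cohort drawn from a finite population. For minimization they obtain a gradient norm of order $\sqrt\rho$, and they state a lower bound of the same order. This order is unavoidable if the cohort is the whole population, since one minority can then be silenced forever. Theorem 2 shows that, for independently sampled clients, it is not a lower bound uniformly in $T$.

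**Robust mean estimation.** The order $\sqrt\rho$ is optimal under a global corruption budget (Lugosi and Mendelson 2021) and for a fixed set of Byzantine clients (Karimireddy, He and Jaggi 2022). Extending the batch model of Qiao and Valiant (2018), Aliakbarpour et al. (2026) obtain error $O(\sqrt\rho)$ when a fraction $\rho$ of every batch is corrupted. Their matching lower bound also lets the adversary replace a positive fraction of whole batches. Without such batches and in one dimension, our results improve this rate and give the optimal one (Remark 1).

Several of our tools have precedents. Couplings in Hamming distance give lower bounds in Acharya, Sun and Zhang (2021). Product statistics are used for mean estimation by Catoni (2012). Constructing a pair of laws from its hockey-stick divergences is a technique from differential privacy (Zhu, Dong and Wang 2022).

## 3 Problem Setting and Algorithm

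We study
$$\min_x\max_y\ \{f(x,y):=\mathbb E_{i\sim\mathcal D}f_i(x,y)\},\qquad \Phi(x):=\max_yf(x,y),$$
where $x$ and $y$ range over Euclidean spaces of arbitrary dimension.

Fix integers $1\le r\le n/2$, and put $S=n-r$ and $\rho=r/n$. In a *round*, $n$ clients are drawn from $\mathcal D$, independently of each other and of the past, and the server receives the first $S$ responses. The response times are arbitrary. They may depend on the losses of all invited clients, on the past, and on additional randomness.

Clients are anonymous, and the server observes nothing about the $r$ discarded ones. Our algorithm asks each client for one gradient. In our lower bounds, responders may reveal their entire loss functions. The two phases of a CDMA iteration count as two rounds.

> **Algorithm 1: PGDA**
>
> **Input:** integers $N,M$, a scalar aggregation rule, step sizes $\eta_x,\eta_y$. Set $(x_0,y_0)=0$.
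>
> For $t=0,\dots,N-1$:
>
> 1. **Gradient collection phase.** Run $M$ rounds that request $\nabla f_i(x_t,y_t)$. Apply the rule to each coordinate of the responses to obtain $(g_x,g_y)$.
> 2. **Parameter update phase.** Set $x_{t+1}=x_t-\eta_xg_x$ and $y_{t+1}=y_t+\eta_yg_y$.
>
> **Output:** $\hat x$ drawn uniformly from $x_0,\dots,x_{N-1}$.

To define the rules, split the $M$ rounds into seven blocks of $m=\lfloor M/7\rfloor$ rounds. Within a block, let $R_k(t)$ be the number of responses in round $k$ that are at least $t$. For $\theta>0$ and $u,c\in(0,1)$, compute
$$\max\Big\{t\in\mathbb R:\ \frac1m\sum_{k=1}^m(1+\theta)^{R_k(t)}\ge(1+c)(1+\theta u)^n\Big\}.\tag{1}$$
The *upper tilted quantile* $q^+(\theta,u,c)$ is the median of these seven values. The *lower tilted quantile* $q^-(\theta,u,c)$ is obtained by negating the responses, computing $q^+$, and negating the result. For the parameters used below, (1) is always one of the responses and can be found by sorting.

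The choice of rule gives three versions of PGDA.

1. **PGDA-AVG** averages the responses of one round.
2. **PGDA-TAIL** uses tilted quantiles for the tails only. Put $\ell=\lfloor\min\{n/8,(\log m)/16\}\rfloor$. If $m=0$ or $\ell<48r$, use AVG. Otherwise set
$$\lambda=\ell/n,\quad h=48r/\ell,\quad J=\lfloor h^{-2}\rfloor,\quad\tau_j=j/J.$$
Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the pooled responses of the first block, and return
$$\frac1{nm}\sum_{k=\ell m+1}^{(n-\ell)m}Y_{(k)}+\frac\lambda J\sum_{j=1}^J(q^++q^-)\big(\tau_j^{-2/3},\lambda\tau_j,\tfrac12\big).\tag{2}$$
3. **PGDA-FULL** averages tilted quantiles over the whole range, with the parameters given in Appendix A.4.

## 4 Convergence Analysis

This section states the main results, whose proofs are in Appendix A. The first three assumptions follow Xie et al. (2023).

**Assumption 1 (Bounded gradient dissimilarity).** At every point, $\mathbb E_i\|\nabla_xf_i-\nabla_xf\|^2\le\sigma_1^2$ and $\mathbb E_i\|\nabla_yf_i-\nabla_yf\|^2\le\sigma_2^2$.

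**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz in $(x,y)$.

**Assumption 3 (PŁ condition).** The maximum defining $\Phi$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$, where $0<\mu\le L$.

**Assumption 4 (Initial gap).** Both $\Phi(0)-\inf\Phi$ and $\Phi(0)-f(0,0)$ are at most $\Delta$.

For the lower bounds we take $\Delta\ge(\sigma_1^2+\sigma_2^2)/(2\mu)$. Some such condition is needed, since the starting point already solves the problem when $\Delta$ is very small. Define
$$\kappa=L/\mu,\qquad\bar\kappa=\sqrt{\kappa^2-1},\qquad\bar\sigma=\sigma_1+\bar\kappa\sigma_2,$$
and
$$\mathcal E_T=\inf_{\text{algorithms}}\ \sup_{\text{problems, response orders}}\|\nabla\Phi(\hat x)\|_{L^2}.$$
The infimum is over all randomized algorithms that use at most $T$ rounds, and the problems satisfy Assumptions 1–4. The *error floor* is $\mathcal E_\infty=\lim_{T\to\infty}\mathcal E_T$. In all limits, $L,\mu,\sigma_1,\sigma_2,\Delta$ are fixed.

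### 4.1 Analysis of PGDA-AVG

We first show what averaging can achieve.

**Theorem 1.**

(a) *For every version of CDMA and every deterministic choice of its hyperparameters, the worst-case value of $\|\nabla\Phi(x_t)\|_{L^2}$ is at least $\frac17\bar\sigma\sqrt{r/S}$ at each $t$.*

(b) *If $n,T\to\infty$ with $r/n\to\rho_0\in(0,1/2]$ and $\log T=o(n)$, then $\mathcal E_T\to\bar\sigma\sqrt{\rho_0/(1-\rho_0)}$. PGDA-AVG attains this limit.*

Thus local steps and recursive momentum do not reduce the order of the selection error. Moreover, no method improves on averaging over subexponential horizons when $r/n$ is constant.

### 4.2 Analysis of PGDA-TAIL

The next theorem covers all cohort sizes and horizons. Put
$$\psi_T=\frac r{\sqrt{n\min\{n,\;r+\log T\}}}.$$

**Theorem 2.** *For all $1\le r\le n/2$ and $T\ge1$,*
$$\frac{\bar\sigma\psi_T}{21}\ \le\ \mathcal E_T\ \le\ C\Big(\bar\sigma\psi_T+\frac{\kappa\sqrt{L\Delta}}{T^{1/3}}\Big).$$
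*PGDA-TAIL attains the upper bound with $M=\lfloor T^{1/3}\rfloor$, $N=\lfloor T/M\rfloor$, $\eta_y=1/L$ and $\eta_x=1/(36\kappa^2L)$.*

The selection error has three regimes:

- order $\bar\sigma\sqrt{r/n}$ for $\log T\le r$;
- order $\bar\sigma r/\sqrt{n\log T}$ for $r\le\log T\le n$;
- order $\bar\sigma r/n$ for $\log T\ge n$.

In particular, accuracy $\varepsilon$ is attainable with a discarded fraction of order $\varepsilon/\bar\sigma$, whereas CDMA requires a fraction $O(\varepsilon^2/\bar\sigma^2)$. Any gain beyond a constant factor takes a number of rounds exponential in $r$, and the lower bound shows that this cost is unavoidable. We have not optimized $C$.

### 4.3 Analysis of PGDA-FULL

For $0<\rho\le1/2$, define
$$\chi(\rho)=8\int_1^\infty\frac{\gamma-1}{(\gamma^{1/\rho}-1)(\gamma+1)^3}\,d\gamma,\qquad\beta(\rho)=\sqrt{\frac{\chi(\rho)}{1-\chi(\rho)}}.$$

**Theorem 3.** *For all $1\le r\le n/2$, PGDA-FULL gives $\mathcal E_\infty\le\bar\sigma\beta(r/n)$. If $n\to\infty$ and $r/n\to\rho_0\in(0,1/2]$, then*
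$$\mathcal E_\infty\ \longrightarrow\ \big(\sigma_1+\sqrt{\kappa^2-1}\,\sigma_2\big)\,\beta(\rho_0).$$
*Moreover, $\beta(1/2)=1/\sqrt2$, and $\beta(\rho)/\rho\to\pi/\sqrt6$ as $\rho\to0$.*

For example, if a tenth of a large cohort is discarded, Theorem 1(b) gives $\bar\sigma/3$, while the floor is about $0.13\,\bar\sigma$. All our hard instances are two-dimensional quadratics in which the clients share one Hessian. Hence neither strong concavity nor the bounded Hessian dissimilarity of Xie et al. lowers the floor.

**Remark 1 (Corrupted responses).** Suppose that all $n$ clients respond, but up to $k$ responses per round are replaced arbitrarily, where $1\le k\le n/4$. Then Theorems 2 and 3 hold with $r=2k$.

For the upper bounds, discard the $k$ largest and $k$ smallest values in each round and coordinate. In sorted order, the remaining values lie between the $S$ smallest and the $S$ largest true values. Our rules are nondecreasing in each response, so the output lies between two outputs covered by Appendix A. For the lower bounds, two cohorts that share $n-2k$ values can be made identical by $k$ replacements in each.

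Table 1 summarizes the results.

| Algorithm | Worst-case error as $T\to\infty$ |
|---|---|
| CDMA, all versions | at least $\frac17\bar\sigma\sqrt{r/S}$ |
| PGDA-AVG | at most $\bar\sigma(\sqrt{r/S}+1/\sqrt n)$ |
| **PGDA-TAIL** | $\Theta(\bar\sigma r/n)$ |
| **PGDA-FULL** | at most $\bar\sigma\beta(r/n)$, optimal for large $n$ at fixed $r/n$ |
| Any algorithm | at least $\bar\sigma r/(21n)$ |

*Table 1: Error floors under SIWER with an arbitrary response order.*

## 5 Conclusion and Future Work

A quota that is met in every round gives more information than a bound on the overall fraction of missing clients. It lowers the error floor from order $\sqrt{r/n}$ to order $r/n$. We have determined the rate at which this floor is approached and its exact value for large cohorts.

Our lower bounds use response times that depend jointly on the cohort, so the optimal error may be smaller when clients have independent latencies. Other open questions are the exact floor at finite $n$, and the floor under secure aggregation, where the server sees only sums.

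## Appendix A: Deferred Analysis

### A.1 Additional Notation and Useful Lemmas

Call a scalar rule *$b$-accurate* if it estimates the mean of every law with standard deviation $\sigma<\infty$ with $L^2$ error at most $b\sigma$. This must hold for every choice of responders, even one that depends on all $M$ cohorts.

Our rules commute with translations, so in proving accuracy we assume that the mean is zero. Write the invited values as $X=G(U)$, where the $U$'s are independent and uniform on $(0,1)$ and $G$ is nonincreasing. Then
$$\int_0^1G=0,\qquad\int_0^1G^2=\sigma^2,\qquad|G(u)|\le\sigma/\sqrt u\quad(u\le1/2).\tag{3}$$
Negating the data replaces $G(u)$ by $-G(1-u)$.

The first two lemmas reduce the minimax problem to scalar estimation with no loss in the constant.

**Lemma 1.** *Let $0<\zeta\le1/6$. With a $b$-accurate rule, $\eta_y=1/L$ and $\eta_x=\zeta^2/(\kappa^2L)$, PGDA satisfies*
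$$\|\nabla\Phi(\hat x)\|_{L^2}\le\frac{b\bar\sigma+d}{1-3\zeta},\qquad d:=\frac\kappa\zeta\sqrt{\frac{2L\Delta}N}.$$

*Proof.* We use two known consequences of Assumptions 2 and 3. First, $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$ (Nouiehed et al. 2019). Second, the maximizer nearest to $y$ satisfies $\mu\|y-y^*\|\le\|\nabla_yf(x,y)\|$ (Karimi, Nutini and Schmidt 2016, Theorem 2 and its proof). Hence
$$\|\nabla_xf-\nabla\Phi\|^2+\|\nabla_yf\|^2=\|\nabla f(x,y)-\nabla f(x,y^*)\|^2\le\kappa^2\|\nabla_yf\|^2,$$
that is,
$$\|\nabla_xf(x,y)-\nabla\Phi(x)\|\le\bar\kappa\|\nabla_yf(x,y)\|.\tag{4}$$
Write $\nabla f(x',y^*)-\nabla f(x,y^*)=(a_1,a_2)$. Applying (4) at $(x',y^*)$ and then Cauchy–Schwarz gives $\|\nabla\Phi(x')-\nabla\Phi(x)\|\le\|a_1\|+\bar\kappa\|a_2\|\le\kappa L\|x'-x\|$. So $\Phi$ is $\kappa L$-smooth.

Summing the accuracy guarantee over coordinates gives $\|g_x-\nabla_xf\|_{L^2}\le b\sigma_1$ and $\|g_y-\nabla_yf\|_{L^2}\le b\sigma_2$ at each iterate. By induction, all second moments below are finite. For a sequence $w_t$, let $|w|^2=\frac1N\sum_{t<N}\mathbb E\|w_t\|^2$. Put
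$$A=|\nabla_yf|,\qquad F=b\sigma_1+\bar\kappa A+d.$$

Since $\eta_x\le1/(\kappa L)$,
$$\Phi(x_{t+1})\le\Phi(x_t)-\tfrac{\eta_x}2\|\nabla\Phi\|^2+\tfrac{\eta_x}2\|g_x-\nabla\Phi\|^2.$$
Telescoping yields $|\nabla\Phi|^2\le d^2+|g_x-\nabla\Phi|^2$, and (4) gives $|g_x-\nabla\Phi|\le b\sigma_1+\bar\kappa A$. Therefore $|\nabla\Phi|\le F$ and $|g_x|\le2F$.

Next, let $V_t=\Phi(x_t)-f(x_t,y_t)\ge0$. Smoothness of $f$ and $\Phi$, together with (4), gives
$$V_{t+1}\le V_t-\frac{\|\nabla_yf\|^2-\|g_y-\nabla_yf\|^2}{2L}+\eta_x\bar\kappa\|\nabla_yf\|\|g_x\|+\kappa L\eta_x^2\|g_x\|^2.$$
Take expectations, telescope, and multiply by $2L\bar\kappa^2/N$. Using $\bar\kappa\le\kappa$, we obtain
$$(\bar\kappa A)^2\le(b\bar\kappa\sigma_2)^2+\zeta^2d^2+4\zeta^2F^2+8\zeta^4F^2\le(b\bar\kappa\sigma_2)^2+9\zeta^2F^2.$$
Thus $F\le b\bar\sigma+d+3\zeta F$, which proves the lemma. ∎

**Lemma 2.** *Let $P,Q$ be finitely supported laws on $\mathbb R$ with means $-b$ and $b$, where $0\le b\le1$, and with variances at most $1$. Suppose that i.i.d. samples of size $n$ from $P$ and $Q$ can be coupled to share at least $S$ values, counted with multiplicity, except with probability $\alpha$. Then $\mathcal E_T^2\ge(1-\alpha T)\,b^2\bar\sigma^2$.*

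*Proof.* Give a client with parameter $\xi\in\mathbb R$ the loss
$$f_\xi(x,y)=\tfrac\mu2(x^2-y^2)+\mu\bar\kappa xy+\xi(\sigma_1x+\sigma_2y).\tag{5}$$
Its Hessian has eigenvalues $\pm L$, and it is $\mu$-strongly concave in $y$. If $\xi$ has mean $\bar\xi$, then
$$\Phi'(x)=\kappa^2\mu x+\bar\xi\bar\sigma.\tag{6}$$
The two initial gaps are $\bar\xi^2\bar\sigma^2/(2\kappa^2\mu)$ and $\bar\xi^2\sigma_2^2/(2\mu)$, and $\bar\sigma^2\le\kappa^2(\sigma_1^2+\sigma_2^2)$. So Assumptions 1–4 hold whenever $|\bar\xi|\le1$ and $\operatorname{Var}\xi\le1$.

Under either law, the adversary draws a fictitious cohort of the other law from the coupling, conditionally on the real cohort. If the two share at least $S$ values, it lets the $S$ smallest shared values respond first, in increasing order and at fixed times. The two runs of any algorithm can then be coupled to have the same output with probability at least $1-\alpha T$. By (6), $\Phi_P'(x)^2+\Phi_Q'(x)^2\ge2b^2\bar\sigma^2$ for every $x$. ∎

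The third lemma locates a tilted quantile between two population quantiles.

**Lemma 3.** *Let $0<u<v<1$ and $u\le1/2$. Suppose that*
$$(1-c)(1+\theta v)^n\ge(1+c)(1+\theta)^r(1+\theta u)^n.\tag{7}$$
*Then (1) is well defined, and the distance $Z$ from $q^+(\theta,u,c)$ to the interval $[G(v),G(u)]$ satisfies*
$$\|Z\|_{L^2}\le C\sigma c^{-9/4}\exp\big(\tfrac32nv\theta^{3/2}\big)\big(\sqrt n+u^{-1/2}\big)m^{-1/4}.$$

*Proof.* By (7), the threshold in (1) lies in $(1,(1+\theta)^S]$. So the maximum exists and is one of the responses.

Fix a block. Let $B_k(w)$ count the invited clients of round $k$ with $U\le w$, and put
$$W_k(w)=\frac{(1+\theta)^{B_k(w)}}{(1+\theta w)^n}.$$
For fixed $w$, these variables are independent and have mean one. Call the block *good* if $|\frac1m\sum_kW_k(w)-1|<c$ for both $w=u$ and $w=v$.

For every choice of responders, $R_k(t)\le B_k(u)$ when $t>G(u)$, and $R_k(G(v))\ge B_k(v)-r$. In a good block, the inequality in (1) therefore fails for $t>G(u)$, and by (7) it holds at $t=G(v)$. So the value (1) lies in $[G(v),G(u)]$.

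Since $(1+\theta)^{3/2}\le1+\frac32\theta+\theta^{3/2}$,
$$\mathbb EW_k(w)^{3/2}\le\Big(\frac{1+\frac32\theta w+w\theta^{3/2}}{1+\frac32\theta w}\Big)^n\le e^{nw\theta^{3/2}}.$$
For independent centered variables, $\mathbb E|\sum_kY_k|^{3/2}\le2\sum_k\mathbb E|Y_k|^{3/2}$ (von Bahr and Esseen 1965). Combining this with $|W-1|^{3/2}\le W^{3/2}+1$ and Markov's inequality, a block is bad with probability at most
$$\alpha:=8c^{-3/2}e^{nv\theta^{3/2}}m^{-1/2}.$$

In any block, the distance from (1) to the interval is at most $\Lambda:=\max|X|+|G(u)|$, where the maximum is over the invited values of that block. By (3), $\|\Lambda\|_{L^2}\le\sigma(\sqrt{nm}+u^{-1/2})$.

If $Z>0$, then at least four blocks are bad and have $\Lambda\ge Z$. Both $\Lambda$ and goodness depend only on the $U$'s of a block, so they are independent across blocks. Summing over sets of four blocks gives $\mathbb EZ^2\le\binom74\alpha^3\,\mathbb E\Lambda^2$, which implies the claim. ∎

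### A.2 Proofs of the Results in Section 4.1

*Proof of Theorem 1.* (a) Use (5) with $\xi=(I-\rho)/\sqrt{\rho(1-\rho)}$ and $I\sim\mathrm{Bernoulli}(\rho)$. Let the clients with $I=1$ respond last. The responder average of $I$ is $(B-r)_+/S$, where $B\sim\mathrm{Bin}(n,\rho)$. Its expectation is
$$\frac{\mathbb E|B-r|}{2S}\le\frac{\sqrt{r(1-\rho)}}{2S}\le\frac\rho{\sqrt2}.$$
So the expected responder average $\xi_0$ of $\xi$ satisfies $(1-2^{-1/2})\sqrt{r/S}\le|\xi_0|\le1$, although $\mathbb E\xi=0$.

Compare this with the instance in which every client has $\xi=\xi_0$. On (5), gradients are affine in $(x,y,\xi)$ with coefficients common to all clients. Each global iterate of CDMA is therefore a fixed affine function of the responder averages of $\xi$, and $\mathbb Ex_t$ is the same in both instances. By (6), one of them has $|\mathbb E\Phi'(x_t)|\ge|\xi_0|\bar\sigma/2\ge\frac17\bar\sigma\sqrt{r/S}$.

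(b) The responder average minus the cohort average is $\sum_jw_jX_j$ with $\sum_jw_j^2=r/(Sn)$. By Cauchy–Schwarz, AVG is $(\sqrt{r/S}+n^{-1/2})$-accurate. Lemma 1 with $N=T$ and $\zeta=T^{-1/4}/6$ gives the upper bound.

For the lower bound, fix $0<\rho'<\rho_0$. Let $P,Q$ be the laws of $\mp I/\sqrt{\rho'(1-\rho')}$ with $I\sim\mathrm{Bernoulli}(\rho')$, coupled through the same $I$'s. By Hoeffding's inequality, the cohorts share $S$ zeros except with probability $e^{-\Omega(n)}=o(1/T)$. Apply Lemma 2 and let $\rho'\uparrow\rho_0$. ∎

### A.3 Proofs of the Results in Section 4.2

**Lemma 4.** *The rule TAIL is $C\psi_M$-accurate.*

*Proof.* If the rule reduces to AVG, then $\min\{n,r+\log M\}\le Cr$, and AVG is $3\sqrt\rho$-accurate. This suffices.

Otherwise, $48r\le\ell\le n/8$ and $m\ge e^{16\ell}$. Since $\min\{n,r+\log M\}\le C\ell$, it is enough to bound the error by $C\sigma r/\sqrt{n\ell}$. We show that the three parts of (2) estimate $\int_\lambda^{1-\lambda}G$, $\int_0^\lambda G$ and $\int_{1-\lambda}^1G$ to this accuracy.

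*The middle part.* Put $K=nm$. Order the invited values of the first block by increasing $U$, so that $X_{(1)}\ge\dots\ge X_{(K)}$, and let $\hat\sigma^2=\frac1K\sum_kX_{(k)}^2$. Then
$$X_{(k+\rho K)}\le Y_{(k)}\le X_{(k)},\qquad-\hat\sigma\sqrt{\tfrac K{K-k+1}}\le X_{(k)}\le\hat\sigma\sqrt{\tfrac Kk}.$$
Over $\mathcal I=\{\lambda K+1,\dots,(1-\lambda)K\}$, telescoping gives
$$0\le\frac1K\sum_{k\in\mathcal I}(X_{(k)}-Y_{(k)})\le\rho\hat\sigma\big(\lambda^{-1/2}+(\lambda-\rho)^{-1/2}\big)\le\frac{3r\hat\sigma}{\sqrt{n\ell}}.$$

Now replace $\mathcal I$ by $\mathcal I'=\{k:\lambda<U_{(k)}\le1-\lambda\}$. The size $s$ of their symmetric difference is at most the sum of the absolute deviations of two binomial counts, each with variance at most $\lambda K$. Conditionally on the $U$ of any one client, $s$ therefore has expectation at most $2(1+\sqrt{\lambda K})\le4\sqrt{\lambda K}$.

By Cauchy–Schwarz, the replacement changes the normalized sum by at most $\hat\sigma\sqrt{s/K}$. Its $L^2$ norm is thus at most $2\sigma(\lambda/K)^{1/4}\le2\sigma/\sqrt{n\ell}$. Finally, $\frac1K\sum_{k\in\mathcal I'}X_{(k)}$ is an i.i.d. average with mean $\int_\lambda^{1-\lambda}G$ and variance at most $\sigma^2/K$.

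*The tails.* By symmetry we treat $q^+$ only. Let $\varphi(\tau)=\tau+h\tau^{7/12}$. Since $h\le1$ and $h^2\le1/J\le2h^2$, we have $\varphi(\tau)\le2\tau$ for $\tau\ge1/J$.

We apply Lemma 3 with
$$u=\lambda\tau_j,\qquad v=\lambda\varphi(\tau_j),\qquad\theta=\tau_j^{-2/3}\ge1,\qquad c=\tfrac12.$$
Here $\theta u\le1$, $\theta(v-u)=48\rho\theta^{1/8}$ and $24\rho\le1$. Hence
$$\frac{1+\theta v}{1+\theta u}\ge1+24\rho\theta^{1/8}\ge(1+\theta^{1/8})^{24\rho}\ge(1+\theta)^{3\rho}.$$
As $(1+\theta)^{2r}\ge4$, condition (7) follows. Also $nv\theta^{3/2}\le2\ell$ and $u\ge\lambda h^2\ge1/(n\ell)$. The distances $Z_j$ in Lemma 3 thus satisfy
$$\lambda\|Z_j\|_{L^2}\le C\sigma\frac\ell n\,e^{3\ell}\sqrt{n\ell}\,e^{-4\ell}\le\frac{C\sigma}{\sqrt{n\ell}}.$$

It remains to compare the interval endpoints with the integral. Put $g(\tau)=G(\lambda\tau)$. By (3), $|g(\tau)|\le\sigma/\sqrt{\lambda\tau}$ on $(0,4]$. Monotonicity gives $\frac1J\sum_jg(\tau_j)\le\int_0^1g$ and
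$$\begin{aligned}\frac1J\sum_jg(\varphi(\tau_j))&\ge\int_{1/J}^{1+1/J}g\circ\varphi\\&=\int_0^1g-\int_0^{\varphi(1/J)}g+\int_1^{\varphi(1+1/J)}g-\int_{1/J}^{1+1/J}(g\circ\varphi)(\varphi'-1).\end{aligned}$$
In units of $\sigma/\sqrt\lambda$, the absolute values of the last three integrals are at most
$$2\sqrt{2/J}\le4h,\qquad1/J+2h\le4h,\qquad\tfrac7{12}h\int_0^2\tau^{-11/12}d\tau\le8h.$$
After multiplication by $\lambda$, the total is at most $16h\sqrt\lambda\,\sigma=768\,\sigma r/\sqrt{n\ell}$. ∎

**Lemma 5.** *Let $r\le k_0\le n$ be an integer, and put $p=k_0/(16n)$ and $q=p+r/(16n)$. There is a coupling of $B_p\sim\mathrm{Bin}(n,p)$ and $B_q\sim\mathrm{Bin}(n,q)$ in which $0\le B_q-B_p\le r$ whenever $B_q\le k_0$.*

*Proof.* Let $F_k(w)=\Pr(\mathrm{Bin}(n,w)\ge k)$ and $\pi_k=F_k-F_{k+1}$. Then $F_k'=\frac kw\pi_k$ and $F_{k+1}'=\frac{n-k}{1-w}\pi_k$.

Take $\delta=1/(16n)$, $w\in[p,q-\delta]$ and $0\le k\le k_0$, and write $w_\tau=w+\tau\delta$ for $\tau\in[0,1]$. Since $p\le w_\tau\le1/8$,
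$$\frac d{d\tau}\big[(1-\tau)F_k(w_\tau)+\tau F_{k+1}(w_\tau)\big]=\pi_k(w_\tau)\Big[-1+(1-\tau)\frac{\delta k}{w_\tau}+\tau\frac{\delta(n-k)}{1-w_\tau}\Big]\le0.$$
So $F_{k+1}(w+\delta)\le F_k(w)$. Applying this $r$ times gives $F_k(q)\le F_{k-r}(p)$ for $r\le k\le k_0$. Now set $B_w=\max\{k:F_k(w)\ge U\}$ for $w\in\{p,q\}$, with a single uniform $U$. ∎

*Proof of Theorem 2.* The upper bound follows from Lemma 4 and Lemma 1 with $\zeta=1/6$, because $\psi_M\le2\psi_T$ and $N\ge T^{2/3}/2$.

For the lower bound, take $k_0=\min\{n,\lceil r+\log T\rceil\}$ in Lemma 5. If $k_0=n$, the coupling never fails. Otherwise it fails with probability at most
$$\binom n{k_0}q^{k_0}\le(e/8)^{k_0}\le e^{-k_0}\le\frac1{eT}.$$
Let $P,Q$ be the laws of $(I-\frac{p+q}2)/\sqrt q$, where $I$ is Bernoulli with parameter $p$ or $q$. Their variances are at most one, and their means are $\mp b$ with $b=(q-p)/(2\sqrt q)\in[\psi_T/16,1]$. Lemma 2 gives
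$$\mathcal E_T\ge\sqrt{1-1/e}\;\bar\sigma\psi_T/16\ge\bar\sigma\psi_T/21.\qquad∎$$

### A.4 Proofs of the Results in Section 4.3

Both bounds come from one extremal pair of laws. Define
$$D(\gamma)=\frac{\gamma-1}{\gamma^{1/\rho}-1}\quad(\gamma>0),\qquad D(1)=\rho.$$
Let $\Gamma$ be the identity variable on $(0,\infty)$, and put $\omega=(\Gamma-1)/(\Gamma+1)$. For a bounded function $w$, write $\operatorname{osc}w=\sup w-\inf w$.

**Lemma 6.** *The measures $dP^*=D''(\gamma)\,d\gamma$ and $dQ^*=\gamma\,dP^*$ are probability laws with the following properties.*

(i) *The map $\gamma\mapsto1/\gamma$ exchanges $P^*$ and $Q^*$.*

(ii) *Let $u(\gamma)=P^*(\Gamma>\gamma)$, $v(\gamma)=Q^*(\Gamma>\gamma)$ and $\theta=\gamma^{1/\rho}-1$. Then $1+\theta v(\gamma)=(1+\theta)^\rho(1+\theta u(\gamma))$.*

(iii) *$\mathbb E_{Q^*}\omega=-\mathbb E_{P^*}\omega=\chi$, and $\omega$ has variance $\chi-\chi^2$ under both laws.*

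(iv) *$|\log\mathbb E_{Q^*}e^w-\log\mathbb E_{P^*}e^w|\le\rho\operatorname{osc}w$ for every bounded measurable $w$.*

*Proof.* With $a=1/\rho$ and $\gamma=e^{2z}$, differentiation gives
$$D''(\gamma)=\frac{2a\gamma^{3(a-1)/2}}{(\gamma^a-1)^3}\big[(a-1)\sinh((a+1)z)-(a+1)\sinh((a-1)z)\big].$$
This is positive for $\gamma\ne1$, because $\sinh(t)/t$ increases on $t>0$. Also $D(0+)=1$ and $D'(0+)=-1$, and both $D$ and $\gamma D'$ vanish at infinity. Integrating shows that $P^*$ and $Q^*$ have mass one, and that
$$u=-D',\qquad v=D+\gamma u,\qquad\mathbb E_{P^*}(\Gamma-\gamma)_+=D(\gamma).$$
Since $\theta D=\gamma-1$, this proves (ii). The identity $D(\gamma)=1-\gamma+\gamma D(1/\gamma)$ gives $D''(\gamma)=\gamma^{-3}D''(1/\gamma)$, which proves (i).

By (i), each of $\mathbb E_{Q^*}\omega$, $-\mathbb E_{P^*}\omega$, $\mathbb E_{Q^*}\omega^2$ and $\mathbb E_{P^*}\omega^2$ equals $\mathbb E_{P^*}F(\Gamma)$, where $F(\gamma)=\frac{(\gamma-1)^2}{2(\gamma+1)}$. We have $F(1)=F'(1)=0$, $F''=4/(\gamma+1)^3$ and $\mathbb E_{P^*}(\gamma-\Gamma)_+=\gamma D(1/\gamma)$. Taylor's formula gives
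$$\mathbb E_{P^*}F(\Gamma)=\int_1^\infty\frac{4D(\gamma)}{(\gamma+1)^3}d\gamma+\int_0^1\frac{4\gamma D(1/\gamma)}{(\gamma+1)^3}d\gamma=\chi,$$
since the two integrals agree under $\gamma\mapsto1/\gamma$. This proves (iii).

For (iv), shift $w$ to take values in $[0,s]$ with $s=\operatorname{osc}w$, and let $\gamma=e^{\rho s}$. Then
$$\mathbb E_{Q^*}e^w-\gamma\,\mathbb E_{P^*}e^w=\mathbb E_{P^*}[(\Gamma-\gamma)e^w]\le1-\gamma+(e^s-1)D(\gamma)=0.$$
The other direction follows from (i). ∎

From its definition, $\chi$ is continuous and increasing in $\rho$, and $\chi(1/2)=8\int_1^\infty(\gamma+1)^{-4}d\gamma=1/3$. Define the probability law
$$dH=\frac{1+\omega}{1-\chi}\,dP^*=\frac{1-\omega}{1-\chi}\,dQ^*.$$
By Lemma 6, $H$ is invariant under $\gamma\mapsto1/\gamma$. Its two densities are at most $3$, and each has variance $\beta^2$ under its base law. Define $\gamma_\tau$ by $H(\Gamma>\gamma_\tau)=\tau$, and put $u_\tau=u(\gamma_\tau)$ and $v_\tau=v(\gamma_\tau)$. These increase strictly in $\tau$, with $u_\tau<v_\tau$ and $u_{1-\tau}=1-v_\tau$. In particular, $u_{1/2}<1/2$.

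**The rule FULL.** Fix an even $J\ge6$. For $2\le j\le J/2-1$, define $\theta_j>0$ and $c_j\in(0,1)$ by
$$\theta_j=\gamma_{j/J}^{1/\rho}-1,\qquad\frac{1+c_j}{1-c_j}=\Big(\frac{1+\theta_ju_{j/J}}{1+\theta_ju_{(j-1)/J}}\Big)^n.$$
The rule returns the average of the $J-4$ numbers $q^\pm(\theta_j,u_{(j-1)/J},c_j)$.

**Lemma 7.** *For $M\ge7$, FULL is $(\beta(\rho)+CJ^{-1/2}+C_{n,r,J}M^{-1/4})$-accurate, where $C_{n,r,J}$ depends only on $n,r,J$.*

*Proof.* Let $g_+(\tau)=G(u_\tau)$ and $g_-(\tau)=G(v_\tau)$. Under $P^*$, the variable $u(\Gamma)$ is uniform. Hence (3) and Cauchy–Schwarz give
$$\Big|\int_0^1g_+\Big|=\Big|\mathbb E_{P^*}\Big[\Big(\frac{dH}{dP^*}-1\Big)G(u(\Gamma))\Big]\Big|\le\beta\sigma,\qquad\int_0^1g_+^2\le3\sigma^2.$$
The same bounds hold for $g_-$, using $Q^*$.

By Lemma 6(ii), the $j$-th parameters satisfy (7) with $v=v_{j/J}$. By Lemma 3, up to $L^2$ errors of $C_{n,r,J}\,\sigma M^{-1/4}$,
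$$g_-(\tfrac jJ)\le q^+\le g_+(\tfrac{j-1}J),\qquad g_-(1-\tfrac{j-1}J)\le q^-\le g_+(1-\tfrac jJ).$$
Up to these errors, the output lies between an average of $g_-$ and an average of $g_+$. Each is taken over $J-4$ distinct points of the grid $\{1/J,\dots,(J-1)/J\}$.

Let $g$ be either of the nonincreasing functions $g_\pm$. Every grid value has absolute value at most $\sqrt{3J}\sigma$, and $\frac1J\sum_{j=1}^{J-1}g(j/J)$ lies between $\int_{1/J}^1g$ and $\int_0^{1-1/J}g$. So the average of $g$ is within $C\sigma/\sqrt J$ of $\int_0^1g$. ∎

The last lemma shows that property (iv) makes two populations exactly indistinguishable when cohorts are large.

**Lemma 8.** *Let $P,Q$ have the same finite support $\Omega$. Suppose that $|\log\mathbb E_Qe^w-\log\mathbb E_Pe^w|\le\rho'\operatorname{osc}w$ for all $w$. If $r/n\to\rho_0>\rho'$, then for all large $n$, i.i.d. samples of size $n$ from $P$ and $Q$ can be coupled to share at least $n-r$ values almost surely.*

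*Proof.* Put $\epsilon=(\rho_0-\rho')/3$. Write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy.

*Step 1.* For every law $\nu$ on $\Omega$, there is a law $\nu'$ with
$$\mathrm{TV}(\nu,\nu')\le\rho',\qquad\mathrm{KL}(\nu'\|P)\le\mathrm{KL}(\nu\|Q).\tag{8}$$
To see this, let $\mathcal B$ be the set of signed measures $\nu'$ of total mass one with $\frac12\|\nu'-\nu\|_1\le\rho'$. The supremum over $w$ of $\langle\nu',w\rangle-\log\mathbb E_Pe^w$ equals $\mathrm{KL}(\nu'\|P)$ if $\nu'\ge0$, and $+\infty$ otherwise. The expression is continuous, affine in $\nu'$ and concave in $w$, and $\mathcal B$ is compact and convex. So the minimum over $\mathcal B$ and the supremum over $w$ can be exchanged (Sion 1958). The resulting value is
$$\sup_w\{\langle\nu,w\rangle-\rho'\operatorname{osc}w-\log\mathbb E_Pe^w\}\le\sup_w\{\langle\nu,w\rangle-\log\mathbb E_Qe^w\}=\mathrm{KL}(\nu\|Q).$$
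This proves (8). Taking $\nu=Q$ also gives $\mathrm{TV}(P,Q)\le\rho'$.

*Step 2.* Let $\mathbf P,\mathbf Q$ be the laws of the empirical distributions, or *types*, of the two samples. Two samples share at least $n-r$ values exactly when their types are within $r/n$ in TV. For a set $\mathcal A$ of types, let $\mathcal A^+$ be the set of types within $r/n$ of it. The required coupling exists if and only if
$$\mathbf Q(\mathcal A)\le\mathbf P(\mathcal A^+)\quad\text{for every }\mathcal A\tag{9}$$
(Strassen 1965). We use the standard facts that there are at most $(n+1)^{|\Omega|}$ types, and that
$$(n+1)^{-|\Omega|}e^{-n\mathrm{KL}(\nu\|P)}\le\mathbf P(\{\nu\})\le e^{-n\mathrm{KL}(\nu\|P)}$$
for each type $\nu$, and likewise for $Q$ (Cover and Thomas 2006, Section 11.1).

*Step 3.* Suppose that $\mathcal A$ is nonempty and all its members are at TV distance at least $\epsilon$ from $Q$. Let $\nu\in\mathcal A$ minimize $\mathrm{KL}(\cdot\|Q)$. By Pinsker's inequality, $\mathrm{KL}(\nu\|Q)\ge2\epsilon^2$. Take $\nu'$ from (8), and put $\nu''=(1-\epsilon)\nu'+\epsilon P$. By convexity,
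$$\mathrm{KL}(\nu''\|P)\le\mathrm{KL}(\nu\|Q)-2\epsilon^3,\qquad\mathrm{TV}(\nu,\nu'')\le\rho'+\epsilon.$$
Round $\nu''$ to a type. Since $\mathrm{KL}(\cdot\|P)$ is uniformly continuous on the simplex, both quantities change by $o(1)$, uniformly in $\mathcal A$. For large $n$ the rounded type lies in $\mathcal A^+$, and
$$\mathbf P(\mathcal A^+)\ge(n+1)^{-2|\Omega|}e^{n\epsilon^3}\,\mathbf Q(\mathcal A)\ge\mathbf Q(\mathcal A).$$
The same argument applies with $P$ and $Q$ exchanged.

*Step 4.* Suppose instead that $\mathcal A$ contains a type within $\epsilon$ of $Q$. For large $n$ we have $\rho'+2\epsilon\le r/n$, so $\mathcal A^+$ contains every type within $\epsilon$ of $P$. The exchanged form of Step 3 then applies to the complement $\mathcal C$ of $\mathcal A^+$. Since $\mathcal C^+$ is disjoint from $\mathcal A$,
$$1-\mathbf P(\mathcal A^+)=\mathbf P(\mathcal C)\le\mathbf Q(\mathcal C^+)\le1-\mathbf Q(\mathcal A).$$
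This proves (9) in all cases. ∎

*Proof of Theorem 3.* Combine Lemmas 1 and 7. Let $M,N\to\infty$, and then let $J\to\infty$ and $\zeta\to0$. This gives $\mathcal E_\infty\le\bar\sigma\beta(r/n)$.

For the converse, fix $0<\rho'<\rho_0$ and take the pair of Lemma 6 with parameter $\rho'$. Round $\omega$ toward zero to a multiple of $1/k$. Rounding is an odd map, so by (i) the result has opposite means and equal variances under $P^*$ and $Q^*$. Divide it by its standard deviation, and call its two laws $P$ and $Q$.

By (iii), their means are $\mp b_k$ with $b_k\to\chi/\sqrt{\chi-\chi^2}=\beta(\rho')<1$ as $k\to\infty$. They have the same finite support, and by (iv) they satisfy the hypothesis of Lemma 8. So for each large $k$, Lemma 2 applies with $\alpha=0$ for all large $n$, and $\liminf_n\mathcal E_\infty\ge b_k\bar\sigma$. Letting $k\to\infty$ and $\rho'\uparrow\rho_0$ proves the limit, by continuity of $\beta$.

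Finally, $\chi(1/2)=1/3$ gives $\beta(1/2)=1/\sqrt2$. The substitution $\gamma=e^{\rho s}$ and dominated convergence give
$$\frac{\chi(\rho)}{\rho^2}=\int_0^\infty\frac{2\tanh(\rho s/2)}{\rho\cosh^2(\rho s/2)}\,\frac{ds}{e^s-1}\ \longrightarrow\ \int_0^\infty\frac{s\,ds}{e^s-1}=\frac{\pi^2}6\qquad(\rho\to0).$$
Hence $\beta(\rho)/\rho\to\pi/\sqrt6$. ∎
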